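\documentclass{autart}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\textbf{Proof. }\ignorespaces}{\hfill$\square$\par}
\newcommand{\xc}{x_{\mathrm c}}
\newcommand{\eu}{\mathrm e}

\begin{document}
\begin{frontmatter}

\title{An Order-Invariant Coexistence Threshold for Theta-Logistic Competition on Undirected Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent model of all-to-all higher-order competition changes regime at an inhibition ratio that does not depend on the hyperedge order. We ask whether such an invariance survives on arbitrary hypergraphs. We consider weighted undirected hypergraphs and the theta-logistic growth laws $(1-x^p)/p$ with $p>-1$. The load of a network is the largest lateral inhibition received by a neuron when all neurons are at carrying capacity. We determine the critical load below which every network has a globally stable coexistence equilibrium. It is $(1+p)^{1/p-1}$ for $p\le1$ and $1/p$ for $p\ge1$, for each order separately and for arbitrary mixtures of orders. Thus it equals $1$ for Lotka--Volterra growth and $\eu$ for Gompertz growth. We also locate the limits of this invariance. On directed hypergraphs of order $t$, with $p$ fixed, the critical load is $O(1/t)$. For general concave growth laws on undirected hypergraphs, the order changes it by at most a factor of two, and this is sharp. For $p\ge1$ and simple uniform hypergraphs, we find the exact threshold for a unique outcome when unequal inputs allow losers. As an application, we extend the uniqueness range of a belief propagation equation on $t$-uniform hypergraphs by a factor $t-1$, which is optimal.
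\end{abstract}

\end{frontmatter}

\section{Introduction}
A competitive network can end in a winner-take-all (WTA) state, in a winner-share-all (WSA) state, or in coexistence of all its units. Zhao, Cui, Zhang, Du and Zheng \cite{Zhao} studied these outcomes for neurons that inhibit each other in groups of size $t$. They found that the regime changes when the lateral and self-inhibition coefficients are equal, whatever the value of $t$. In their model all groups are present with the same weight, and the self-inhibition has degree $t-1$. The invariance could be an effect of either choice. This suggests the following question. \emph{If the law of a single neuron is fixed and the hypergraph is arbitrary, does the amount of inhibition that can always be tolerated depend on the order?}

For pairwise Lotka--Volterra (LV) competition this amount is classical. If every species can grow while its competitors are at carrying capacity, then there is a globally stable positive equilibrium; see Gopalsamy \cite{Gopalsamy}, Kaykobad \cite{Kaykobad}, and Tineo and Alvarez \cite{Tineo}. Mooij et al.\ \cite{Mooij} give the extremal form for graphs: coexistence holds when the coupling is below the reciprocal of the maximum degree, and stars attain this bound.

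For higher-order LV systems, Cui et al.\ \cite{Cui} give criteria based on diagonal dominance, and Rojas La Luz, Craciun and Yu \cite{Rojas} use complex balance. Dominance criteria add up off-diagonal entries of the Jacobian, and a hyperedge of order $t$ places $t-1$ entries in each of its rows. The same factor appears in probabilistic combinatorics. Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS} study a belief propagation equation whose solutions are the equilibria of a competition model with Gompertz growth. In our terms, their contraction argument gives uniqueness for loads below $\eu/(t-1)$. On the other hand, Bencs and Buys \cite{BB}, following Galvin et al.\ \cite{Galvin}, showed that the optimal zero-free disc for independence polynomials of bounded-degree hypergraphs is the same as for graphs. Their result is close to ours in spirit, but concerns a different object.

We show that on undirected hypergraphs the factor $t-1$ can be removed altogether. Our contributions are the following.
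\begin{enumerate}
\item[(i)] For every theta-logistic law with exponent $p>-1$, we compute the critical load for globally stable coexistence on undirected hypergraphs. It is the same for every order and for all mixtures of orders (Theorem~\ref{thm:inv}). In particular, the classical carrying-capacity condition holds for such hypergraphs with no loss in the constant (Corollary~\ref{cor:inputs}).
\item[(ii)] For simple undirected $t$-uniform hypergraphs and inputs in $[\beta,1]$, we find the critical weighted degree for a unique outcome, possibly with losers. It is $\max\{\beta,(t-1)^{-1/2}\}$ for $p=1$ and $\beta$ for $p>1$ (Theorem~\ref{thm:losers}).
\item[(iii)] We show that the hypotheses in (i) matter. For concave growth laws the critical loads of two orders differ by at most a factor $2$, which is sharp (Theorem~\ref{thm:two}). For a fixed theta-logistic law on directed hypergraphs, the critical load is $O(1/t)$ (Proposition~\ref{prop:dir}).
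\item[(iv)] We raise the uniqueness bound of \cite{JPPS} from $\eu/(t-1)$ to $\eu$, which is optimal for every $t$ (Corollary~\ref{cor:bp}).
\end{enumerate}

Section~\ref{sec:pre} introduces the model. Sections~\ref{sec:exist}--\ref{sec:sharp} prove the invariance theorem, and Sections~\ref{sec:losers} and \ref{sec:ext} determine its limits. Section~\ref{sec:app} contains the application, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
This section defines the networks under study and computes two constants attached to the law of a single neuron.

\subsection{Hypergraphs and the Competition Model}
A \emph{hyperedge} of order $t\ge2$ is a list $\sigma$ of $t$ elements of $\{1,\dots,n\}$. An \emph{undirected hypergraph} is a finite family of hyperedges with weights $a_\sigma>0$. It is \emph{$t$-uniform} if all orders equal $t$, and \emph{simple} if no hyperedge has a repeated entry. Sums over $i\in\sigma$ or $\sigma\ni i$ count multiplicity, and $\sigma\setminus i$ removes one copy of $i$. Put
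\[
x^\sigma=\prod_{j\in\sigma}x_j,\qquad W(x)=\sum_\sigma a_\sigma x^\sigma,\qquad d_i=\sum_{\sigma\ni i}a_\sigma .
\]
Isolated neurons decouple from the rest, so we assume $d_i>0$ for all $i$.

Given inputs $b_i>0$ and an exponent $p>0$, consider
\begin{equation}\label{eq:z}
\dot z_i=z_i\Big(b_i-z_i^p-\sum_{\sigma\ni i}a_\sigma z^{\sigma\setminus i}\Big).
\end{equation}
The lateral term can represent any finite collection of nonnegative symmetric tensors. For $p=1$ this is LV competition with higher-order terms. The model of \cite{Zhao} has $p=t-1$ and contains every nonconstant list of length $t$, with weight $k/t$.

It is convenient to work with the more general normalized system
\begin{equation}\label{eq:x}
\dot x_i=r_ix_i\Big(s(x_i)-\frac1{\mu_i}\sum_{\sigma\ni i}a_\sigma x^{\sigma\setminus i}\Big),\qquad x\in(0,\infty)^n,
\end{equation}
where $r_i,\mu_i>0$. Its \emph{load} is $L=\max_i d_i/\mu_i$.

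\begin{definition}
A \emph{growth law} is a function $s\in C^1(0,\infty)$ with $s'<0$ and $s(1)=0$ whose \emph{gain}
\[
\gamma(x)=\frac{s(x)}{x\,|s'(x)|},\qquad 0<x\le1,
\]
is strictly decreasing and takes the value $1$ at some point $\xc\in(0,1)$.
\end{definition}

\begin{definition}
System \eqref{eq:x} \emph{coexists globally} if it has an asymptotically stable positive equilibrium that attracts every positive initial state. It is \emph{bistable} if it has two forward-invariant sets with nonempty interiors and disjoint closures. For a given growth law, the \emph{critical load} $L_t$ is the supremum of all $\kappa$ such that every system \eqref{eq:x} on a $t$-uniform hypergraph with $L<\kappa$ coexists globally. The number $L_*$ is defined in the same way using all hypergraphs.
\end{definition}

Clearly $L_*\le L_t$, and a bistable system does not coexist globally. We make no claim about systems whose load is exactly critical.

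\subsection{Growth Laws and Their Constants}
Let $\bar\gamma=\min\{1,\gamma\}$ and $h(u)=u\bar\gamma(u)$. Let $\hat h$ be the least concave majorant of $h$ on $(0,1]$, and set $\hat\gamma(u)=\hat h(u)/u$. Since $h(u)\le u$, we have $\bar\gamma\le\hat\gamma\le1$. With $x,y$ ranging over $(0,1]$, define
\begin{equation}\label{eq:kappas}
\kappa_-=\inf\Big\{\frac{s(x)}y:\ \gamma(x)\hat\gamma(y)\ge1\Big\},\qquad
\kappa_+=\inf\Big\{\frac{s(x)}y:\ \gamma(x)\bar\gamma(y)\ge1\Big\}.
\end{equation}
We shall use the following property of the function $\omega=\gamma/(1-\gamma)$ on $(\xc,1]$:
\begin{equation}\tag{H}\label{eq:H}
\omega(xy)\ge\omega(x)+\omega(y)\quad\text{whenever }x,y\in(0,1]\text{ and }xy>\xc .
\end{equation}

\begin{proposition}\label{prop:bounds}
Every growth law satisfies
\[
s(\xc)\le\kappa_-\le\kappa_+\le\min\{s(\xc)/\xc,\ s(0^+)\}.
\]
\end{proposition}

\begin{proof}
If $\gamma(x)\hat\gamma(y)\ge1$, then $x\le\xc$, which gives the first inequality. The second follows from $\bar\gamma\le\hat\gamma$. The choice $x=y=\xc$ gives $\kappa_+\le s(\xc)/\xc$.

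If $\gamma$ is bounded by a constant $C$, then $-(\log s)'\ge1/(Cx)$ on $(0,1)$, so $s(0^+)=\infty$. Otherwise, for each $y<1$ we have $\gamma(x)\bar\gamma(y)\ge1$ for all small $x$. Hence $\kappa_+\le s(0^+)/y$, and we let $y\to1$.
\end{proof}

The \emph{theta-logistic} laws \cite{GA} are $s_p(x)=(1-x^p)/p$. Expressions at $p=0$ are understood as limits, so $s_0(x)=-\log x$ is the Gompertz law. Set
\begin{equation}\label{eq:kp}
\kappa(p)=\begin{cases}(1+p)^{1/p-1},&-1<p\le1,\\ 1/p,&p\ge1.\end{cases}
\end{equation}
Thus $\kappa(0)=\eu$ and $\kappa(1)=1$.

\begin{proposition}\label{prop:power}
For $p>-1$, the function $s_p$ is a growth law, it satisfies \eqref{eq:H}, and $\kappa_-=\kappa_+=\kappa(p)$.
\end{proposition}

\begin{proof}
Here $\gamma(x)=(x^{-p}-1)/p$, $\gamma'(x)=-x^{-p-1}$ and $\xc=(1+p)^{-1/p}$, so $s_p$ is a growth law. Moreover,
\[
\gamma(xy)=\gamma(x)+\gamma(y)+p\,\gamma(x)\gamma(y).
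\]
For $xy>\xc$ this gives $0<1-\gamma(xy)\le(1-\gamma(x))(1-\gamma(y))$. Taking reciprocals yields $1+\omega(xy)\ge(1+\omega(x))(1+\omega(y))$, and \eqref{eq:H} follows. Note also that $(u\gamma(u))''=(p-1)u^{-p-1}$.

(i) Let $p\le1$. Then $h(u)=\min\{u,u\gamma(u)\}$ is concave, so $\kappa_-=\kappa_+$. Suppose $\gamma(x)\bar\gamma(y)\ge1$ and put $\eta=1/\gamma(x)\in(0,1]$. Then $s_p(x)=1/(\eta+p)$, and in particular $\eta+p>0$. From $\gamma(y)\ge\eta$ we get $y\le(1+p\eta)^{-1/p}$. Hence
\[
\frac{s_p(x)}y\ge\phi(\eta):=\frac{(1+p\eta)^{1/p}}{\eta+p},\qquad
(\log\phi)'(\eta)=-\frac{(1-\eta)(1-p)}{(1+p\eta)(\eta+p)}\le0 .
\]
Therefore $s_p(x)/y\ge\phi(1)=\kappa(p)$, with equality at $x=y=\xc$.

(ii) Let $p\ge1$. The function $\log(1+p)-p\log(1+1/p)$ vanishes at $p=1$. Its derivative is
\[
\frac2{1+p}-\log\Big(1+\frac1p\Big)\ge\frac2{1+p}-\frac1p\ge0 .
\]
The function is therefore nonnegative, which means $\xc\le p/(1+p)$. Consequently $h(u)=u\le p(1-u)$ on $(0,\xc]$. On $[\xc,1]$ the function $h$ is convex, and $h(u)\le p(1-u)$ holds at both endpoints. It follows that $\hat h(u)\le p(1-u)$ on $(0,1]$.

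If $\gamma(x)\hat\gamma(y)\ge1$, we obtain $(x^{-p}-1)(y^{-1}-1)\ge1$, that is, $1-x^p\ge y$. Thus $\kappa_-\ge1/p$. Proposition~\ref{prop:bounds} gives $\kappa_+\le s_p(0^+)=1/p$.
\end{proof}

\section{The existence of positive equilibrium points}\label{sec:exist}
As in the pairwise theory of MacArthur \cite{MacArthur} and of Cohen and Grossberg \cite{CG}, symmetry of the interactions provides an energy:
\begin{equation}\label{eq:grad}
E(x)=W(x)-\sum_i\mu_i\int_1^{x_i}s(u)\,du,\qquad \dot x_i=-\frac{r_ix_i}{\mu_i}\,\partial_iE(x).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $L<s(0^+)$. Then every solution of \eqref{eq:x} has a positive equilibrium among its limit points. If $\nabla^2E$ is positive definite at every positive equilibrium, the system coexists globally.
\end{lemma}

\begin{proof}
Let $T$ be the largest order. Choose $R>1$ and $\varepsilon\in(0,1)$ with $LR^{T-1}<s(\varepsilon)$. Since $\dot x_i\le r_ix_is(x_i)$, each solution is bounded above. Hence $\dot x_i/x_i$ is bounded below, and the solution stays positive and exists for all positive times. It eventually enters and remains in $(0,R]^n$. From then on, $\dot x_i/x_i$ exceeds a positive constant whenever $x_i\le\varepsilon$. So the solution enters and remains in $[\varepsilon,R]^n$. By \eqref{eq:grad} and LaSalle's principle, its limit set is nonempty and consists of positive equilibria.

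The Jacobian at such an equilibrium is $-D\nabla^2E$ with $D$ positive diagonal. It is similar to $-D^{1/2}\nabla^2E\,D^{1/2}$. Under the second hypothesis, every positive equilibrium is therefore asymptotically stable, and every solution converges to one of them. Their basins are open, disjoint and cover the connected set $(0,\infty)^n$. So there is exactly one.
\end{proof}

We next compute the Hessian at a positive equilibrium $x$. Write $F_\sigma=a_\sigma x^\sigma$. The equilibrium equations are
\begin{equation}\label{eq:flow}
\sum_{\sigma\ni i}F_\sigma=\mu_ix_is(x_i),
\end{equation}
so $x\in(0,1)^n$. For $Q(v)=\sum_{i,j}x_ix_j\,\partial_i\partial_jE(x)\,v_iv_j$, differentiation gives
\[
Q(v)=\sum_i\mu_ix_i^2|s'(x_i)|v_i^2+\sum_\sigma F_\sigma\Big[\Big(\sum_{i\in\sigma}v_i\Big)^2-\sum_{i\in\sigma}v_i^2\Big].
\]
By \eqref{eq:flow}, $\mu_ix_i^2|s'(x_i)|=\gamma(x_i)^{-1}\sum_{\sigma\ni i}F_\sigma$. Therefore
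\begin{equation}\label{eq:Q}
Q(v)=\sum_\sigma F_\sigma\Big[\sum_{i\in\sigma}\Big(\frac1{\gamma(x_i)}-1\Big)v_i^2+\Big(\sum_{i\in\sigma}v_i\Big)^2\Big].
\end{equation}

\section{The global stability of the coexistence equilibrium point}\label{sec:stab}
Call neuron $i$ \emph{low} if $x_i\le\xc$ and \emph{high} otherwise. Only low neurons contribute negative coefficients to \eqref{eq:Q}, and the individual brackets can be indefinite. We redistribute the diagonal term of each low neuron among its hyperedges, as in a weighted Schur test. Property \eqref{eq:H} then lets all the high members of a hyperedge be treated as a single neuron.

\begin{theorem}\label{thm:stable}
Let $s$ be a growth law satisfying \eqref{eq:H}. On any undirected hypergraph, system \eqref{eq:x} coexists globally if $L<\kappa_-$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bounds} gives $L<s(0^+)$. By Lemma~\ref{lem:reduce}, it suffices to show that $Q$ is positive definite at an arbitrary positive equilibrium $x$. For $i\in\sigma$ put
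\[
c_{i\sigma}=\begin{cases}1/\gamma(x_i),&i\text{ high},\\ \bar\gamma(x^{\sigma\setminus i}),&i\text{ low},\end{cases}
\qquad
q_\sigma(v)=\sum_{i\in\sigma}(c_{i\sigma}-1)v_i^2+\Big(\sum_{i\in\sigma}v_i\Big)^2 .
\]
Then \eqref{eq:Q} becomes
\begin{equation}\label{eq:split}
Q(v)=\sum_{i\text{ low}}\delta_iv_i^2+\sum_\sigma F_\sigma q_\sigma(v),\qquad
\delta_i=\sum_{\sigma\ni i}F_\sigma\Big(\frac1{\gamma(x_i)}-c_{i\sigma}\Big).
\end{equation}

(i) \emph{Each $\delta_i$ is positive.} Let $i$ be low and set
\[
y=\frac1{d_i}\sum_{\sigma\ni i}a_\sigma x^{\sigma\setminus i}\in(0,1).
\]
By \eqref{eq:flow}, $s(x_i)/y=d_i/\mu_i<\kappa_-$. Definition \eqref{eq:kappas} then forces $\gamma(x_i)\hat\gamma(y)<1$. Using $h\le\hat h$ and Jensen's inequality,
\[
\sum_{\sigma\ni i}F_\sigma c_{i\sigma}=x_i\sum_{\sigma\ni i}a_\sigma h(x^{\sigma\setminus i})
\le x_id_i\hat h(y)=\hat\gamma(y)\sum_{\sigma\ni i}F_\sigma<\frac1{\gamma(x_i)}\sum_{\sigma\ni i}F_\sigma .
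\]

(ii) \emph{Each $q_\sigma$ is nonnegative.} A high entry $j$ has $c_{j\sigma}-1=1/\omega(x_j)>0$. A low entry $i$ with $x^{\sigma\setminus i}\le\xc$ has $c_{i\sigma}=1$. So we may assume that some low entry $i$ has $u:=x^{\sigma\setminus i}>\xc$. All coordinates are less than $1$, so every entry of $\sigma\setminus i$ is high, and every partial product of their states exceeds $\xc$. Repeated use of \eqref{eq:H} gives
\[
\sum_{j\in\sigma\setminus i}\omega(x_j)\le\omega(u).
\]
Put $V=\sum_{j\in\sigma\setminus i}v_j$ and $g=\gamma(u)=c_{i\sigma}\in(0,1)$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\in\sigma\setminus i}\frac{v_j^2}{\omega(x_j)}\ge\frac{V^2}{\omega(u)}=\Big(\frac1g-1\Big)V^2 .
\]
Consequently
\[
q_\sigma(v)\ge(g-1)v_i^2+\Big(\frac1g-1\Big)V^2+(v_i+V)^2=\frac{(gv_i+V)^2}{g}\ge0 .
\]

(iii) By \eqref{eq:split}, $Q\ge0$. If $Q(v)=0$, then $v$ vanishes on the low neurons. Formula \eqref{eq:Q} is then a sum of nonnegative terms in which every high neuron has a positive coefficient. Hence $v=0$.
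\end{proof}

\section{The loss of global stability and the critical load}\label{sec:sharp}
We now construct bistable networks of every order. The construction starts from a pair of competitors.

\begin{lemma}\label{lem:pair}
Let $s$ be a growth law.
\begin{enumerate}
\item[(i)] For each $\kappa>\kappa_+$ there are $0<x<y<1$ with $\gamma(x)\gamma(y)>1$ and $s(x)/y<\kappa$.
\item[(ii)] Let $0<x<y<1$ and $\gamma(x)\gamma(y)>1$, and put $\kappa_1=s(x)/y$. Then there are $\kappa_2\in(0,\kappa_1]$ and $x^\pm,y^\pm\in(0,1)$, with $x^-<x^+$, such that
\begin{equation}\label{eq:four}
\begin{aligned}
s(x^-)&<\kappa_1y^+,&\qquad s(y^+)&>\kappa_2x^-,\\
s(x^+)&>\kappa_1y^-,& s(y^-)&<\kappa_2x^+ .
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x,y$ with $\gamma(x)\bar\gamma(y)\ge1$ and $s(x)/y<\kappa$. Then $x\le\xc$ and $y<1$. Replace $y$ by $\max\{y,\xc\}$ and decrease $x$ slightly.

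(ii) Suppose first that $s(y)\le\kappa_1x$. Put $\kappa_2=s(y)/x$ and choose $c$ with $1/\gamma(x)<c<\gamma(y)$. Let $x^\pm=x\eu^{\pm\tau}$ and $y^\pm=y\eu^{\pm c\tau}$. Since $d\log s/d\log x=-1/\gamma$,
\[
\log\frac{s(x^\pm)}{\kappa_1y^\mp}=\pm\tau\Big(c-\frac1{\gamma(x)}\Big)+o(\tau),\qquad
\log\frac{s(y^\pm)}{\kappa_2x^\mp}=\pm\tau\Big(1-\frac c{\gamma(y)}\Big)+o(\tau).
\]
So \eqref{eq:four} holds for small $\tau>0$. If $s(y)>\kappa_1x$, take instead $\kappa_2=\kappa_1$, $x^+=y^+=y$ and $x^-=y^-=x+\tau$, with $\tau>0$ small.
\end{proof}

\begin{theorem}\label{thm:bistable}
Let $s$ be a growth law, let $\kappa_1$ be as in Lemma~\ref{lem:pair}(ii), and let $t\ge2$. There is a complete $t$-partite $t$-uniform hypergraph with equal weights on which \eqref{eq:x}, with $r_i=\mu_i=1$, has load $\kappa_1$ and is bistable. In particular, $L_t\le\kappa_+$.
\end{theorem}

\begin{proof}
After decreasing $\kappa_2$ slightly, we may assume that \eqref{eq:four} holds with $\kappa_2/\kappa_1=n_1/n_2$ for positive integers $n_1,n_2$. Choose $\rho\in(0,1)$ with
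\[
s(x^-)<\kappa_1y^+\rho^{t-2},\qquad s(y^-)<\kappa_2x^+\rho^{t-2},
\]
and an integer $N\ge n_1$ with $\kappa_1n_1/N<s(\rho)$.

Take classes $V_1,V_2$ of sizes $n_1,n_2$, and $t-2$ further classes of size $N$ with union $V_0$. Give each transversal the weight $\kappa_1/(n_2N^{t-2})$. The weighted degrees on $V_1$, $V_2$ and $V_0$ are $\kappa_1$, $\kappa_2$ and $\kappa_1n_1/N$, so $L=\kappa_1$. Consider
\[
B_1=(0,x^-]^{V_1}\times[y^+,1]^{V_2}\times[\rho,1]^{V_0},\qquad
B_2=[x^+,1]^{V_1}\times(0,y^-]^{V_2}\times[\rho,1]^{V_0}.
\]
In both boxes, a coordinate equal to $1$ is decreasing, and a $V_0$-coordinate equal to $\rho$ is increasing. In $B_1$, a neuron of $V_1$ receives inhibition at least $\kappa_1y^+\rho^{t-2}>s(x^-)$, while a neuron of $V_2$ receives at most $\kappa_2x^-<s(y^+)$. In $B_2$, a neuron of $V_1$ receives at most $\kappa_1y^-<s(x^+)$, while a neuron of $V_2$ receives at least $\kappa_2x^+\rho^{t-2}>s(y^-)$.

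Thus the vector field points strictly inward on all faces that lie in the positive orthant, and both boxes are forward invariant. Their closures are disjoint because $x^-<x^+$. The last assertion follows from Lemma~\ref{lem:pair}(i).
\end{proof}

The two bounds combine to give the main result.

\begin{theorem}\label{thm:inv}
For the theta-logistic law $s_p$ with $p>-1$, the critical loads of undirected hypergraphs satisfy
\[
L_*=L_2=L_3=\dots=\kappa(p),
\]
where $\kappa(p)$ is given by \eqref{eq:kp}. Likewise, $L_*=L_t=\kappa_+$ for all $t\ge2$ whenever the growth law satisfies \eqref{eq:H} and $h$ is concave.
\end{theorem}

\begin{proof}
Under \eqref{eq:H}, Theorems~\ref{thm:stable} and \ref{thm:bistable} give $\kappa_-\le L_*\le L_t\le\kappa_+$. If $h$ is concave, then $\kappa_-=\kappa_+$ by definition. For $s_p$, apply Proposition~\ref{prop:power}.
\end{proof}

\begin{corollary}\label{cor:inputs}
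Let $p\ge1$, and let $K_i=b_i^{1/p}$ be the carrying capacities of \eqref{eq:z}. If
\begin{equation}\label{eq:gop}
\sum_{\sigma\ni i}a_\sigma K^{\sigma\setminus i}<b_i,\qquad i=1,\dots,n,
\end{equation}
then \eqref{eq:z} coexists globally. For $0<p<1$ the same holds with $p\kappa(p)b_i$ on the right-hand side. The constant is optimal for every $p>0$ and every order.
\end{corollary}

\begin{proof}
The substitution $z_i=K_ix_i$ gives \eqref{eq:x} with $s=s_p$, $r_i=pb_i$, $\mu_i=pb_iK_i$ and weights $a_\sigma K^\sigma$. The load is $\max_i(pb_i)^{-1}\sum_{\sigma\ni i}a_\sigma K^{\sigma\setminus i}$, so Theorem~\ref{thm:inv} applies. After a constant rescaling of time and weights, the networks of Theorem~\ref{thm:bistable} have the form \eqref{eq:z} with $b_i=1$. This proves optimality.
\end{proof}

\begin{remark}
Take $p=1$, $b_i=1$ and $a_\sigma=k$, and suppose each neuron lies in at most $D$ hyperedges. Then \eqref{eq:gop} holds when $k<1/D$. This is the bound of \cite{Mooij} for graphs, now valid for hyperedges of arbitrary sizes.
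\end{remark}

\begin{remark}
Some condition on the inputs, such as \eqref{eq:gop}, is necessary. Theorems~3 and 7 of \cite{Zhao} assert global coexistence for irreducible nonnegative $\mathcal H^+$-tensors without one, and do not hold in that generality. In their model take $t=3$, $n=2$, $k=1/5$ and $b=(10,3/2)$. The inhibition tensor is positive and strictly diagonally dominant. A positive equilibrium would satisfy $b_i=kS^2+(1-k)z_i^2$ with $S=z_1+z_2$. This gives $b_2>kS^2\ge kb_1=2$, a contradiction. We do not use those theorems.
\end{remark}

\section{The uniqueness of the outcome when losers may exist}\label{sec:losers}
When \eqref{eq:gop} fails, a neuron may be silenced. One can still ask that the outcome be independent of the initial state. In this problem the order can matter.

\begin{theorem}\label{thm:losers}
Fix $p\ge1$, $t\ge2$ and $0<\beta<1$. Consider \eqref{eq:z} on simple undirected $t$-uniform hypergraphs, with inputs in $[\beta,1]$. Put $d=\max_id_i$ and
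\[
d_{\mathrm c}=\begin{cases}\max\{\beta,(t-1)^{-1/2}\},&p=1,\\ \beta,&p>1.\end{cases}
\]
\begin{enumerate}
\item[(i)] If $d<d_{\mathrm c}$, a single nonnegative equilibrium attracts all positive initial states.
\item[(ii)] For each $\kappa>d_{\mathrm c}$ there is such a system with $d<\kappa$ in which some neuron dies out from one nonempty open set of positive initial states and persists from another.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=t-1$ and
\[
G(z)=W(z)+\sum_i\Big(\frac{z_i^{p+1}}{p+1}-b_iz_i\Big),
\]
so that $\dot z_i=-z_i\partial_iG(z)$.

(i) If $d<\beta$, then \eqref{eq:gop} holds because $K_j\le1$. It remains to treat $p=1$ and $d\sqrt m<1$. For $z\in[0,1]^t$, the Hessian form of $z_1\cdots z_t$ at a fixed vector $v$ is affine in each $z_j$. Its minimum is therefore attained at a vertex of the cube. Up to relabeling, its values at vertices with no, one, two, or more zero coordinates are
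\[
\Big(\sum_jv_j\Big)^2-|v|^2,\qquad 2v_1\sum_{j>1}v_j,\qquad 2v_1v_2,\qquad 0 .
\]
Each is at least $-\sqrt m\,|v|^2$. Summing over hyperedges gives $\nabla^2G\succeq cI$ on $[0,R]^n$, where $c=1-d\sqrt m\,R^{t-2}$. Fix $R>1$ with $c>0$, and let $z^*$ minimize $G$ on this cube.

Every positive solution eventually remains in the cube. There the Volterra function $U=\sum_i(z_i-z_i^*\log z_i)$ satisfies
\[
\dot U=-(z-z^*)^\top\nabla G(z)\le-c|z-z^*|^2,
\]
because $(z-z^*)^\top\nabla G(z^*)\ge0$. Since $U$ is bounded below and $\dot z$ is bounded, Barbalat's lemma gives $z\to z^*$.

(ii) If $p=1$ and $t=2$, take one edge of weight $a\in(1,\kappa)$ and $b_1=b_2=1$. Then $(1,0)$ and $(0,1)$ are both asymptotically stable.

In all other cases $d_{\mathrm c}<1$. Take the single hyperedge $(1,\dots,t)$ with weight $a$, where $d_{\mathrm c}<a<\min\{1,\kappa\}$. Let $b_1=a-\eta$ with $0<\eta<a-\beta$, and let $b_j=1$ for $j>1$. The Jacobian at the equilibrium $z^\circ=(0,1,\dots,1)$ is triangular, with diagonal $(-\eta,-p,\dots,-p)$. So neuron $1$ dies out from all positive states near $z^\circ$.

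Now let $z=(\xi,1-a\xi/p,\dots,1-a\xi/p)$. Uniformly in $\eta$,
\[
G(z)-G(z^\circ)=\eta\xi+\frac{\xi^{p+1}}{p+1}-\frac{ma^2}{2p}\,\xi^2+O(\xi^3).
\]
Either $p>1$, or $p=1$ and $ma^2>1$. In both cases the difference is negative if first $\xi$ and then $\eta$ are chosen small. So the set of positive states with $G<G(z^\circ)$ is open and nonempty. Solutions are bounded, $G$ does not increase along them, and $z^\circ$ minimizes $G$ on the face $z_1=0$. Hence $z_1$ stays bounded away from zero along each solution starting in this set.
\end{proof}

\begin{remark}
For $p=1$, a range of degrees in which losers can occur while the outcome is always unique exists precisely when $t<1+\beta^{-2}$. For $p>1$ there is no such range.
\end{remark}

\section{Extension to other growth laws and to directed hypergraphs}\label{sec:ext}
We first replace the theta-logistic law by an arbitrary concave one. This covers every polynomial self-inhibition with nonnegative coefficients.

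\begin{theorem}\label{thm:two}
Let $s\in C^1(0,\infty)$ be concave, with $s'<0$ and $s(1)=0$. Then $s$ is a growth law, and for undirected hypergraphs
\[
L_*\le L_t\le2L_*\qquad(t\ge2).
\]
The ratio $L_2/L_t$ comes arbitrarily close to $2$ for suitable orders $t$ and laws $s(x)=1-x+\varepsilon(1-x^M)$.
\end{theorem}

\begin{proof}
Since $x|s'(x)|$ is increasing, $\gamma$ is strictly decreasing. Concavity gives $s(x)\ge(1-x)|s'(x)|$ on $(0,1]$. Hence $\gamma(x)\ge(1-x)/x$, so $\xc$ exists and $\xc\ge1/2$.

If $L<s(\xc)$, every positive equilibrium has $s(x_i)\le L<s(\xc)$, so all neurons are high. Then \eqref{eq:Q} is positive definite, and Lemma~\ref{lem:reduce} gives $L_*\ge s(\xc)$. By Theorem~\ref{thm:bistable} and Proposition~\ref{prop:bounds}, $L_t\le s(\xc)/\xc\le2L_*$.

Now let $s(x)=1-x+\varepsilon(1-x^M)$ with $0<\varepsilon\le1/4$. Since $|s'|\ge1$, on a $2$-uniform hypergraph we have $v^\top\nabla^2E\,v\ge\sum_i(\mu_i-d_i)v_i^2$. Lemma~\ref{lem:reduce} gives $L_2\ge1$.

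Fix an integer $m\ge\varepsilon^{-2}$ and take one simple hyperedge of order $t=m+1$ and weight $1$. Put $y=1-M^{-1/2}$. The state $(1/2,y,\dots,y)$ is an equilibrium if
\[
\frac1{\mu_1}=\frac{s(1/2)}{y^m},\qquad \frac1{\mu_j}=\frac{2s(y)}{y^{m-1}}\quad(j>1).
\]
As $M\to\infty$ we have $y\to1$ and $My^{M-1}\to0$. The two displayed quantities therefore tend to $1/2+\varepsilon$ and $2\varepsilon$, while $\gamma(1/2)\to1+2\varepsilon$ and $\gamma(y)\to\varepsilon$. For $v=(1,-1/m,\dots,-1/m)$, the bracket in \eqref{eq:Q} tends to
\[
-\frac{2\varepsilon}{1+2\varepsilon}+\frac{1-\varepsilon}{m\varepsilon}<0 .
\]
So for large $M$ the system has an unstable positive equilibrium, and $L_t\le1/2+2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

Next we drop the symmetry of the interactions. A \emph{directed} system of order $t$ has the form
\[
\dot x_i=x_i\Big(s(x_i)-\sum_Sa_{iS}\,x^S\Big),\qquad a_{iS}\ge0,
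\]
where $S$ runs over the sets of $t-1$ neurons other than $i$. Its load is $\max_i\sum_Sa_{iS}$.

\begin{proposition}\label{prop:dir}
Let $s=s_p$ with $p>-1$, and let $m=t-1\ge1$. For every $\lambda>\kappa(p/m)/m$ there is a bistable directed system of order $t$ with load below $\lambda$. For fixed $p$, this bound is $(\eu+o(1))/t$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:power} and Lemma~\ref{lem:pair} to the law $s_{p/m}$. This gives \eqref{eq:four} for that law, with $\kappa_2\le\kappa_1<m\lambda$. Take disjoint sets $S_1,S_2$ of $m$ neurons. Let $S_2$ inhibit each member of $S_1$ with weight $\kappa_1/m$, and let $S_1$ inhibit each member of $S_2$ with weight $\kappa_2/m$. Since $m\,s_p(x)=s_{p/m}(x^m)$, the inequalities \eqref{eq:four} make the boxes
\[
\big(0,(x^-)^{1/m}\big]^{S_1}\times\big[(y^+)^{1/m},1\big]^{S_2},\qquad
\big[(x^+)^{1/m},1\big]^{S_1}\times\big(0,(y^-)^{1/m}\big]^{S_2}
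\]
forward invariant, as in Theorem~\ref{thm:bistable}. Finally, $\kappa(p/m)\to\eu$.
\end{proof}

\section{Application: Uniqueness for Belief Propagation}\label{sec:app}
Consider an unweighted simple $t$-uniform hypergraph with maximum degree $\Delta$, and let $c,\zeta>0$. The equation
\begin{equation}\label{eq:bp}
\xi_i=c\exp\Big(-\frac\zeta\Delta\sum_{\sigma\ni i}\xi^{\sigma\setminus i}\Big),\qquad i=1,\dots,n,
\end{equation}
is used in \cite{JPPS} to compute non-existence and lower-tail probabilities in the critical regime. See \cite{JPPS2,KP} for later work on that regime. The contraction argument of \cite{JPPS} gives a unique solution when $(t-1)\zeta c^{t-1}<\eu$.

\begin{corollary}\label{cor:bp}
If $\zeta c^{t-1}<\eu$, then \eqref{eq:bp} has exactly one solution, and this solution is real analytic in $(c,\zeta)$. For every $t\ge2$ and all $c,\zeta>0$ with $\zeta c^{t-1}>\eu$, there is a simple $t$-uniform hypergraph on which \eqref{eq:bp} has at least two solutions.
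\end{corollary}

\begin{proof}
Under $\xi=cx$, the solutions of \eqref{eq:bp} are the positive equilibria of \eqref{eq:x} with $s=s_0$, $\mu_i=1$ and $a_\sigma=\zeta c^{t-1}/\Delta$. The load is $L=\zeta c^{t-1}$. If $L<\eu$, Theorem~\ref{thm:stable} gives uniqueness, and its proof shows that the Hessian is nonsingular. The analytic implicit function theorem gives analyticity.

If $L>\eu$, apply Theorem~\ref{thm:bistable} with $x=\exp(-L/\eu)$ and $y=1/\eu$. Here $\gamma(x)\gamma(y)=L/\eu>1$ and $\kappa_1=L$, so the common weight is $L/\Delta$. Since $s_0(0^+)=\infty$, Lemma~\ref{lem:reduce} gives a positive equilibrium in each of $B_1$ and $B_2$.
\end{proof}

\begin{remark}
For $p=0$, the bound in Proposition~\ref{prop:dir} is exactly $\eu/(t-1)$. So the earlier constant cannot be improved by an argument that applies equally to directed hypergraphs.
\end{remark}

\section{Examples}\label{sec:ex}
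Both examples use LV growth, $p=1$.

\begin{example}
Take three neurons with $b_i=1$ and one hyperedge $(1,2,3)$ of weight $24/25$. By Corollary~\ref{cor:inputs}, all positive solutions converge to $(5/8,5/8,5/8)$. The Hessian there has diagonal entries $1$ and off-diagonal entries $3/5$, so no positive diagonal scaling makes it diagonally dominant. Nor is the energy convex on the natural invariant box $[1/25,1]^3$. At $(1/25,1,1)$, its second derivative in the direction $(3,-2,-2)$ is $17-\frac{48}{25}\cdot\frac{296}{25}<0$.
\end{example}

\begin{example}
The table compares Theorem~\ref{thm:inv}, Proposition~\ref{prop:dir} and Theorem~\ref{thm:losers}.
\[
\begin{array}{l|cccc}
\text{order }t&2&3&4&5\\ \hline
\text{critical load, undirected}&1&1&1&1\\
\text{upper bound on critical load, directed}&1&3/4&16/27&125/256\\
d_{\mathrm c}\text{ for }\beta\le1/2,\text{ undirected}&1&1/\sqrt2&1/\sqrt3&1/2
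\end{array}
\]
\end{example}

\section{CONCLUSION}\label{sec:con}
For theta-logistic growth with $p>-1$, the load that guarantees globally stable coexistence on undirected hypergraphs is the same at every interaction order. Larger groups are therefore no more dangerous than pairs. This can fail if the interactions are directed, if the growth law is changed, or if losers are admitted, and we have quantified each failure. It remains open to characterize all growth laws for which $L_t$ is independent of $t$, and to describe how the critical load falls when the symmetry is broken gradually.

\end{document}
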